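# Model checking the long-run quantum states of quantum Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking of super-operator weighted Markov chains has mainly concerned the classical locations visited by a run. The quantum state conditioned on the run is harder to analyse: it ranges over a continuum, evolves nonlinearly, and has an undecidable reachability problem. We show that its long-run behaviour can nevertheless be verified for every chain with finitely many locations, a finite-dimensional Hilbert space, and super-operators given as rational matrices. The chain may be reducible and noisy. First, for polynomials of fixed degree, we decide in polynomial time whether a polynomial in the conditional state tends to zero almost surely. The test compares spectral radii, and convergence is always exponentially fast when it holds. Second, we approximate expected long-run averages of polynomial observables, and nested expressions in them, to any precision and uniformly in the initial state. For this second algorithm we prove termination but no complexity bound. The first problem becomes undecidable for inequalities or for positive probability, and the second for exact comparison.

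## 1. Introduction

Feng, Yu and Ying [12] model a quantum protocol by a graph of classical locations whose edges carry super-operators. Their logic QCTL describes the locations visited, and its model-checking problem reduces to linear algebra. In their conclusion they point out that the correctness of protocols such as teleportation concerns the quantum state itself. They propose adding propositions about the super-operator accumulated along the current path.

The object behind this proposal is the *conditional state*, the normalised state of the register given the path taken so far. One would like to know whether it becomes pure, whether it becomes maximally entangled, or what fidelity it maintains under noise. The state averaged over all paths does not answer these questions. It can remain maximally mixed while the conditional states become pure.

The obstacle is the following.

> Conditional states form a Markov chain on a continuum, with nonlinear updates and state-dependent probabilities. This chain can have uncountably many ergodic components, and the probability that it reaches a half-space cannot be approximated by any algorithm. Which of its infinite-horizon properties can still be checked?

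We give two positive answers. Both hold for all finite, finite-dimensional chains with rational super-operators, and both apply to normalised accumulated super-operators as well as to states.

1. **Limits can be checked exactly and efficiently** (Theorems 5.3 and 5.7). Let $x_n$ be the conditional state after $n$ steps and $q$ a rational polynomial of fixed degree. Whether $q(x_n)\to0$ almost surely is decidable in time polynomial in the explicit matrix description of the input.
2. **Long-run averages can be approximated** (Theorem 5.5). The time average of $q(x_n)$ converges almost surely. Its expectation and its distribution can be approximated to any precision, uniformly in the initial state. We obtain no bound on the running time.

The first result comes from a change of exponent. Almost-sure convergence is governed by sums of fractional powers of norms of matrix products, for which no finite formula is available. We show that, on suitable subspaces, the fractional power can be replaced by an even integer without changing the answer. Sums of even powers are governed by an eigenvalue.

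The second result rests on a structural fact: each ergodic component can be isolated from all the others by polynomial equations (Theorem 3.3). This supplies finite certificates for long-run averages. It also makes uniqueness of the stationary distribution decidable.

### 1.1 Related work

Later work on quantum Markov chains treats $\omega$-regular properties of locations [11], reachability and persistence of subspaces [27], and temporal properties of averaged states [13]. Xu et al. [26] check the fidelity of a super-operator summed over paths. These methods combine the paths linearly before testing the result, whereas we test each path separately. Li and Ying [18] prove undecidability results for pathwise reachability. Becker and Hermanns [3] meet related obstacles for Markov jump linear systems.

In mathematical physics, conditional states are called quantum trajectories. Kümmerer and Maassen proved a pathwise ergodic theorem for linear observables [17]. For perfect measurements, which have one Kraus operator per outcome, they characterised purification by the absence of dark subspaces [19]. For irreducible perfect measurements, Benoist et al. [4] proved uniqueness of the stationary measure under purification, and Benoist, Pellegrini and Szczepanek [6] classified stationary measures without it. Amini et al. [1] treat stability and uniqueness for irreducible imperfect measurements. The classical uniqueness problem goes back to Blackwell [7]; see [16, 9]. To our knowledge, neither of our two algorithms was previously known, even the polynomial-time test for purification under perfect measurements.

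Several ingredients are borrowed. Theorem 3.1 follows the theory of equicontinuous Markov operators [15, 16]. Sectors appear in [5], and the use of submultiplicativity to obtain exponential rates appears in [4]. We use the Gibbs measures of D.-J. Feng [10], in the spirit of the comparison of matrix equilibrium states in [22], and the tensor formula for even powers [23]. The algorithmic use of the algebraicity of compact groups comes from Blondel et al. [8].

## 2. Instruments and conditional states

A quantum Markov chain (qMC) has a finite set $S$ of locations and completely positive super-operators $\mathbf Q(s,t)$ on a Hilbert space $\mathcal H$ of finite dimension $d$. For each $s$, the sum $\sum_t\mathbf Q(s,t)$ is trace-preserving. The chain is *rational* if the matrix representations of its super-operators have entries in $\mathbb Q(i)$.

We absorb the location into the state. Put $\mathcal K=\mathbb C^S\otimes\mathcal H$ and $D=\dim\mathcal K$. For $e=(s,t)$, let $A_e$ have the Kraus operators $|t\rangle\langle s|\otimes F$, where $F$ ranges over those of $\mathbf Q(s,t)$. Then $(A_e)_{e\in\Gamma}$, with $\Gamma=S\times S$, is an *instrument*: a finite family of completely positive maps whose sum $\Phi$ is trace-preserving.

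Our proofs apply to every instrument. Conversely, every instrument is run by the qMC with $S=\Gamma$ and $\mathbf Q(e,e')=A_{e'}$.

Let $E$ be the real space of Hermitian operators on $\mathcal K$, with the trace norm. Its coordinates are the real and imaginary parts of the matrix entries. Let $\mathcal D\subseteq E$ be the set of density operators, which we call *configurations*. Location $s$ with register state $\rho$ is the configuration $|s\rangle\langle s|\otimes\rho$.

**Definition 2.1.** For a word $w=e_1\cdots e_n$, put $A_w=A_{e_n}\cdots A_{e_1}$. For $x\in\mathcal D$, let $\mathbb P_x$ be the probability measure on $\Gamma^{\mathbb N}$ that gives the cylinder $[w]$ probability $\operatorname{tr}A_wx$. When this probability is positive, put
$$w\cdot x=\frac{A_wx}{\operatorname{tr}A_wx}.$$
The *conditional state* $x_n$ is $w\cdot x$, where $w$ consists of the first $n$ outcomes.

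Accumulated super-operators are a special case. Replace $\mathbf Q(s,t)$ by $\mathbf Q(s,t)\otimes\mathrm{id}$, and start the doubled register in the maximally entangled state $\Omega$. The register part of $x_n$ is then the normalised Choi operator of the accumulated super-operator. It equals $\Omega$ exactly when that super-operator is proportional to the identity.

**Example 2.2 (repeated teleportation).** A qubit is repeatedly teleported using the resource $a|00\rangle+b|11\rangle$, where $a,b>0$ and $a^2+b^2=1$. Each round ends with the Pauli correction and a Hadamard gate $H$. Merging outcomes that have the same effect leaves two Kraus operators,
$$F_0=H\operatorname{diag}(a,b),\qquad F_1=H\operatorname{diag}(b,a).$$
From the initial state $I/2$, the averaged state is $I/2$ forever, whatever $a$ and $b$ are. We will see that the conditional state becomes pure exactly when $a\ne b$.

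Extend each continuous $f:\mathcal D\to\mathbb R$ to positive operators by $\hat f(cx)=cf(x)$ for $c\ge0$. Define
$$Pf(x)=\mathbb E_xf(x_1)=\sum_e\hat f(A_ex),\qquad \Pi_N=\frac1N\sum_{n<N}P^n.$$
A probability measure $\mu$ on $\mathcal D$ is *stationary* if $\mu(Pf)=\mu(f)$ for all continuous $f$.

**Lemma 2.3.**

1. $\sum_e\|A_ey\|\le\|y\|$ for every $y\in E$.
2. If $f$ is $K$-Lipschitz, then every $P^nf$ is $(2K+\|f\|_\infty)$-Lipschitz.
3. For continuous $f$, the functions $\Pi_Nf$ converge uniformly to a function $\Pi f$, and $P\Pi=\Pi P=\Pi$.

*Proof.* For (1), split $y$ into its positive and negative parts and use trace preservation.

For nonzero positive $y,z$ we have
$$(\operatorname{tr}y)\left\|\frac y{\operatorname{tr}y}-\frac z{\operatorname{tr}z}\right\|\le2\|y-z\|.$$
Hence $\hat f$ is $(2K+\|f\|_\infty)$-Lipschitz. By (1), passing from $\hat f$ to $\sum_e\hat f\circ A_e$ does not increase this constant. This proves (2).

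For Lipschitz $f$, the sequence $\Pi_Nf$ is therefore relatively compact by Arzelà–Ascoli, and the mean ergodic theorem gives (3). The general case follows by uniform approximation. ∎

**Definition 2.4.** A nonempty closed set $Y\subseteq\mathcal D$ is *invariant* if every $A_e$ preserves $\operatorname{cone}Y=\{cy:c\ge0,\ y\in Y\}$. It is *minimal* if it has no proper invariant subset. We write $O(x)$ for the closure of the set of all $w\cdot x$, which is the least invariant set containing $x$.

By compactness, every invariant set contains a minimal one. An invariant set that meets a minimal set contains it. Let $\delta_Y(y)$ denote the distance from $y$ to $\operatorname{cone}Y$. On $\mathcal D$, this function vanishes exactly on $Y$.

**Lemma 2.5.** Let $Y$ be invariant.

1. $P\delta_Y\le\delta_Y$.
2. If $g$ is continuous and $Pg\le g$ on $Y$, then the minimisers of $g$ on $Y$ form an invariant set. In particular, $g$ is constant on $Y$ if $Y$ is minimal.
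3. If $Y$ contains only one minimal set, then $\Pi f$ is constant on $Y$ for every continuous $f$.

*Proof.* For $z\in\operatorname{cone}Y$, Lemma 2.3 gives
$$\sum_e\delta_Y(A_ex)\le\sum_e\|A_e(x-z)\|\le\|x-z\|,$$
which proves (1). At a minimiser of $g$, the inequality $Pg\le g$ forces every successor of positive probability to be a minimiser. This proves (2). For (3), apply (2) to $\Pi f$ and to $-\Pi f$. ∎

## 3. Ergodic structure of quantum Markov chains

This section describes where conditional states go in the long run. Rationality is not needed here. The two theorems are proved in the Appendix.

**Theorem 3.1.**

1. Each minimal set $Z$ carries exactly one stationary measure $\mu_Z$. Its support is $Z$, and $\Pi f=\mu_Z(f)$ on $Z$.
2. The union $M$ of all minimal sets is closed.
3. For every $x$, almost surely there is a minimal set $Z\subseteq O(x)$, depending on the run, such that $\operatorname{dist}(x_n,Z)\to0$ and
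$$\lim_N\frac1N\sum_{n<N}f(x_n)=\lim_n\Pi f(x_n)=\mu_Z(f)$$
for all continuous $f$. This limit has expectation $\Pi f(x)$.
4. Every stationary measure is a mixture of the measures $\mu_Z$.

**Corollary 3.2.** For continuous $f\ge0$, the following are equivalent:

- (a) $f(x_n)\to0$ almost surely under $\mathbb P_x$;
- (b) $\mathbb E_xf(x_n)\to0$;
- (c) $f$ vanishes on every minimal subset of $O(x)$.

*Proof.* Bounded convergence shows that (a) implies (b), and Theorem 3.1(3) shows that (c) implies (a). Under (b), $\Pi f(x)=0$. The zero set of $\Pi f$ is then invariant by Lemma 2.5, so it contains $O(x)$. Thus $\mu_Z(f)=0$ for every minimal $Z\subseteq O(x)$. Since $\mu_Z$ has support $Z$, (c) follows. ∎

By an *algebraic cone* we mean a real zero set of polynomials that is closed under multiplication by real scalars.

**Theorem 3.3.** For every minimal set $Z$ there is an algebraic cone $V\subseteq E$, preserved by every $A_e$, that contains $Z$ and no other minimal set.

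There may be uncountably many minimal sets. We next group them into finitely many classes according to the statistics of their outcomes.

Let $\Phi^\infty=\lim_N\frac1N\sum_{n<N}\Phi^n$. Put $\sigma=\Phi^\infty(I)$, and let $\mathcal K_0$ be the support of $\sigma$. Define Hermitian operators $M_w$ on $\mathcal K_0$ by
$$\operatorname{tr}(M_wy)=\operatorname{tr}(A_w\Phi^\infty y)\qquad\text{for $y$ supported in }\mathcal K_0 .$$
We write $a\asymp b$ when each of two functions of words is bounded by a constant multiple of the other.

**Lemma 3.4.** The operators $M_w$ commute. Let $\mathcal K_1,\dots,\mathcal K_J$ be their joint eigenspaces, called *sectors*. Let $\nu_j(w)$ be the eigenvalue of $M_w$ on $\mathcal K_j$, and let $E_j\subseteq E$ consist of the operators supported in $\mathcal K_j$.

1. Each $E_j$ is preserved by every $A_e$, and each minimal set lies in some $E_j$.
2. $\nu_j(w)\asymp\|A_w|_{E_j}\|$ and $\sum_{|w|=n}\nu_j(w)=1$.
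3. For $\nu=\nu_j$ there are constants $C,N$ such that, for all words $u,v$,
$$\nu(uv)\le C\nu(u)\nu(v),\qquad \nu(u)\nu(v)\le C\max_{|z|\le N}\nu(uzv).\tag{1}$$

*Proof.* Since $A_e\sigma\le\Phi\sigma=\sigma$, all Kraus operators $F_i$ of the maps $A_e$ preserve $\mathcal K_0$. Restrict them to this space, on which $\sigma$ is positive definite. If $Y$ is Hermitian and $\Phi^*Y=Y$, then
$$\sum_i[Y,F_i]^\dagger[Y,F_i]=\Phi^*(Y^2)-Y^2 .$$
The right side has zero trace against $\sigma$, so $Y$ commutes with every $F_i$ and $F_i^\dagger$.

Now $M_w$ is the Cesàro limit of $\Phi^{*n}A_w^*(I)$. It is fixed by $\Phi^*$ and belongs to the $*$-algebra generated by the $F_i$, so it is central in that algebra. Hence the $M_w$ commute, and the projector $I_j$ onto $\mathcal K_j$ commutes with every $F_i$. In particular, $A_eE_j\subseteq E_j$.

Every $\Phi$-fixed $y\in E_j$ satisfies
$$\operatorname{tr}A_wy=\nu_j(w)\operatorname{tr}y.\tag{2}$$
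Normalising $I_j\sigma I_j$ gives a fixed state $\rho_j$ with $I_j\le C_0\rho_j$ for some $C_0$. Thus $\nu_j(w)=\operatorname{tr}A_w\rho_j$, and $\operatorname{tr}A_wy\le C_0\nu_j(w)\operatorname{tr}y$ for all positive $y\in E_j$. This gives item 2 and the first inequality in (1).

For the second inequality, work on $\mathcal K_j$. There $A_v^*(I_j)$ has operator norm at most $C_0\nu_j(v)$. The Cesàro means of $\Phi^*$ converge in norm, so a single $N$ satisfies
$$\frac1N\sum_{n<N}\Phi^{*n}A_v^*(I_j)\ge\tfrac12\nu_j(v)I_j\qquad\text{for all }v.$$
Taking the trace against $A_u\rho_j$ yields $\sum_{|z|<N}\nu_j(uzv)\ge\frac N2\nu_j(u)\nu_j(v)$, as required.

Finally, let $Z$ be minimal and let $\bar z$ be the barycentre of $\mu_Z$. It is fixed by $\Phi$, so $\bar z\le\sigma$. As $\mu_Z$ has support $Z$, every element of $Z$ is supported in $\mathcal K_0$. By Lemma 2.5, $\operatorname{tr}(I_jz)$ has a constant value $m_j$ on $Z$. Therefore
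$$\operatorname{tr}(I_jA_wz)=m_j\operatorname{tr}A_wz\qquad(z\in Z).$$
Integrate over $\mu_Z$ and apply (2) to $I_j\bar zI_j$. This gives $m_j\nu_j(w)=m_j\operatorname{tr}A_w\bar z$ for all $w$. The functions $\nu_j$ are distinct, so only one $m_j$ is nonzero, and $Z\subseteq E_j$ for that $j$. ∎

## 4. A language for long-run properties

**Definition 4.1.** Let $q$ range over polynomials on $E$ with rational coefficients. A *limit assertion* has the form $\mathbf{lim}[q]$. *Terms* are generated by
$$f::=q\mid f+f\mid f\cdot f\mid\max(f,f)\mid\mathbf Xf\mid\mathbf Lf .$$

The indicator of a set of locations is a linear function of the configuration, so classical atomic propositions are included.

**Definition 4.2.** We write $x\models\mathbf{lim}[q]$ if $q(x_n)\to0$ almost surely under $\mathbb P_x$. Terms denote continuous functions on $\mathcal D$. The arithmetic operations act pointwise, and
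$$\mathbf Xf(x)=\mathbb E_xf(x_1),\qquad \mathbf Lf(x)=\mathbb E_x\bar f,\quad\text{where }\ \bar f=\lim_N\frac1N\sum_{n<N}f(x_n).$$

Thus $\mathbf X=P$ and, by Theorem 3.1, $\mathbf L=\Pi$. By compactness, $\mathbf{lim}[q]$ says that the conditional state approaches the zero set of $q$ in $\mathcal D$. The state need not converge to a point.

**Example 4.3.** Let $\rho$ be the register part of the configuration. For a bipartite register, let $\rho_1,\rho_2$ be its marginals.

1. $\mathbf{lim}[1-\operatorname{tr}\rho^2]$ expresses purification. For perfect measurements, it holds from every initial state exactly when there is no dark subspace [19].
2. For two qubits, $\mathbf{lim}[(1-\operatorname{tr}\rho^2)+(\operatorname{tr}\rho_1^2-\frac12)]$ says that the state approaches the set of maximally entangled states.
3. Applied to Choi operators, $\mathbf{lim}[\operatorname{tr}((\rho-\rho_1\otimes\rho_2)^2)]$ says that the accumulated super-operator approaches those whose normalised output does not depend on the input. This is a form of filter stability.
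4. $\mathbf L(\operatorname{tr}\rho^2)$ is the expected long-run purity.
5. Nesting gives access to distributions. Let $\varphi$ be a continuous piecewise linear function with rational data. Since $\Pi f(x_n)\to\bar f$, the term $\mathbf L\varphi(\mathbf Lf)$ has value $\mathbb E_x\varphi(\bar f)$. If $\varphi$ rises from $0$ to $1$ on $[c,c+\varepsilon]$ and is constant elsewhere, this value lies between $\mathbb P_x(\bar f\ge c+\varepsilon)$ and $\mathbb P_x(\bar f>c)$.

## 5. Model checking long-run properties

### 5.1 Limit assertions

Fix a set $\mathcal I\subseteq\mathcal D$ of initial configurations and a polynomial $q$ of degree at most $k$, where $k\ge1$. Multiplying monomials by powers of the trace, we may assume that $q$ is homogeneous of degree $k$. Choose a linear functional $\tilde q$ on $E^{\otimes k}$ with $\tilde q(y^{\otimes k})=q(y)$. Define
$$R=\operatorname{span}\{(A_wx)^{\otimes k}:x\in\mathcal I,\ w\in\Gamma^*\},\qquad R_j=R\cap E_j^{\otimes k},$$
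$$N_0=\{\xi\in E^{\otimes k}:\tilde q(A_w^{\otimes k}\xi)=0\text{ for all }w\}.$$
All these spaces are preserved by the maps $A_e^{\otimes k}$. Let $B_{j,w}$ be the map induced by $A_w^{\otimes k}$ on the quotient $R_j/(R_j\cap N_0)$. We fix a norm on each quotient and use the induced operator norm. A map on the zero space has norm and spectral radius $0$.

**Lemma 5.1.** Every $x\in\mathcal I$ satisfies $\mathbf{lim}[q]$ if and only if
$$\sum_{|w|=n}\|B_{j,w}\|^{1/k}\longrightarrow0\qquad\text{for every }j.\tag{3}$$
In that case there are $C$ and $\theta<1$ such that $\mathbb E_x|q(x_n)|\le C\theta^n$ for all $x\in\mathcal I$ and all $n$.

*Proof.* Let $N_1$ be the set of tensors $\xi$ for which
$$\sum_{|w|=n}|\tilde q(A_w^{\otimes k}\xi)|^{1/k}\longrightarrow0 .$$
Since $|a+b|^{1/k}\le|a|^{1/k}+|b|^{1/k}$, this is a linear subspace. It is preserved by each $A_e^{\otimes k}$. For $\xi=x^{\otimes k}$ with $x\in\mathcal D$, the sum equals $\mathbb E_x|q(x_n)|^{1/k}$. By Corollary 3.2, $x\models\mathbf{lim}[q]$ exactly when $x^{\otimes k}\in N_1$. Hence the assertion holds throughout $\mathcal I$ exactly when $R\subseteq N_1$.

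We claim that it suffices to have $R_j\subseteq N_1$ for every $j$. Let $x\in\mathcal I$, let $Z\subseteq O(x)$ be minimal, and take $z\in Z$. Since $R$ is closed, $z^{\otimes k}\in R$. By Lemma 3.4, $z^{\otimes k}$ lies in some $R_j$, and hence in $N_1$. Corollary 3.2 applied to $z$ shows that $q$ vanishes on $Z$. Applied to $x$, it then gives $x\models\mathbf{lim}[q]$.

Clearly (3) implies $R_j\subseteq N_1$. Conversely, finitely many functionals $\tilde q\circ A_v^{\otimes k}$ span the dual of $R_j/(R_j\cap N_0)$. Summing over these $v$ and over $\xi$ in a basis of $R_j$, we get
$$\|B_{j,w}\|^{1/k}\le C\sum_{v,\xi}|\tilde q(A_{wv}^{\otimes k}\xi)|^{1/k}.$$
Thus $R_j\subseteq N_1$ implies (3).

For the rate, apply the last argument to the maps $B_w$ induced on $R/(R\cap N_0)$. The sequence $\sum_{|w|=n}\|B_w\|^{1/k}$ is submultiplicative and tends to zero, so it decays exponentially. Up to a constant, it bounds $\mathbb E_x|q(x_n)|^{1/k}$ uniformly on $\mathcal I$. Since $q$ is bounded on $\mathcal D$, the claim follows. ∎

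Condition (3) is still an infinite condition. To make it finite, define for $t>0$
$$\lambda_t(a)=\lim_n\Big(\sum_{|w|=n}a(w)^t\Big)^{1/n}.$$
The limit exists whenever $a\ge0$ is submultiplicative up to a constant. We use the following result of D.-J. Feng [10, Theorem 5.5].

> If $\varphi:\Gamma^*\to[0,\infty)$ is positive on some nonempty word and satisfies the two inequalities (1), then there is an ergodic shift-invariant probability measure $m$ on $\Gamma^{\mathbb N}$ with $m[w]\asymp\lambda_1(\varphi)^{-|w|}\varphi(w)$.

**Lemma 5.2.** Let $\nu=\nu_j$. Let $b\ge0$ be a submultiplicative function of words with $b\le C\nu$. Then, for each $t>0$,
$$\lambda_t(b)=\lambda_t(\nu)\quad\Longleftrightarrow\quad b\asymp\nu .$$
In particular, whether $\lambda_t(b)<\lambda_t(\nu)$ does not depend on $t$.

*Proof.* The implication from right to left is immediate. Suppose that both growth rates equal $\lambda$. By Lemma 3.4(2), $\lambda>0$. Apply the quoted theorem to $\nu^t$ to obtain an ergodic measure with $m[w]\asymp\lambda^{-|w|}\nu(w)^t$. Put
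$$\beta(w)=\lambda^{-|w|}b(w)^t,\qquad s_n=\sum_{|w|=n}\beta(w).$$
Then $\beta(w)\le C_1m[w]$ for some $C_1$, so $s_n\le C_1$. The sequence $s_n$ is submultiplicative with growth rate $1$, so $s_n\ge1$ by Fekete's lemma.

Choose a word $w$ of length $n$ with probability $\beta(w)/s_n$. Append a fixed infinite tail, and delete the first $i$ letters, where $i$ is uniform in $\{0,\dots,n-1\}$. Let $m_n$ be the law of the resulting sequence.

For $i\le n-|v|$, the probability that $w$ contains $v$ after position $i$ is at most $s_i\,\beta(v)\,s_{n-i-|v|}/s_n$. Consequently
$$m_n[v]\le C_1^2\beta(v)+|v|/n.$$
Any weak limit point $m'$ of $(m_n)$ is a shift-invariant probability measure satisfying
$$m'[v]\le C_1^2\beta(v)\le C_1^3m[v]\qquad\text{for all }v.$$
So $m'$ is absolutely continuous with respect to the ergodic measure $m$, and therefore $m'=m$. The first inequality now reads $m[v]\le C_1^2\beta(v)$, which bounds $\nu$ by a constant multiple of $b$. ∎

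Write $\operatorname{spr}$ for the spectral radius.

**Theorem 5.3.** For any instrument on a finite-dimensional space, every $x\in\mathcal I$ satisfies $\mathbf{lim}[q]$ if and only if, for every sector $j$,
$$\operatorname{spr}\Big(\sum_eB_{j,e}\otimes B_{j,e}\Big)<\operatorname{spr}\Big(\sum_e(A_e|_{E_j})^{\otimes2k}\Big).\tag{4}$$
When this holds, $\mathbb E_x|q(x_n)|$ decays exponentially, uniformly on $\mathcal I$.

*Proof.* Put $b(w)=\|B_{j,w}\|^{1/k}$. This function is submultiplicative. Since $B_{j,w}$ acts on a subquotient of $E_j^{\otimes k}$, Lemma 3.4 gives $b\le C\nu_j$.

By submultiplicativity, condition (3) for sector $j$ says that $\lambda_1(b)<1=\lambda_1(\nu_j)$. By Lemma 5.2, this is equivalent to $\lambda_{2k}(b)<\lambda_{2k}(\nu_j)$.

For real matrices $T_e$, consider the completely positive map $\Psi(Y)=\sum_eT_eYT_e^{\mathsf T}$. The sum of the squared Frobenius norms of all products of length $n$ is $\operatorname{tr}\Psi^n(I)$, which is comparable to $\|\Psi^n\|$. Its growth rate is therefore $\operatorname{spr}(\sum_eT_e\otimes T_e)$.

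Taking $T_e=B_{j,e}$ identifies $\lambda_{2k}(b)$ with the left side of (4). Taking $T_e=(A_e|_{E_j})^{\otimes k}$ identifies $\lambda_{2k}(\nu_j)$ with the right side. Lemma 5.1 completes the proof. ∎

**Example 5.4.** Return to Example 2.2, with initial state $I/2$, $q=\det$ and $k=2$. There is one sector. Indeed, for $a\ne b$ the Kraus operators generate the full $*$-algebra, and for $a=b$ every $M_w$ is scalar.

Since $\det(F_eyF_e^\dagger)=a^2b^2\det y$, the quotient is one-dimensional and $B_e=a^2b^2$. The left side of (4) is $2a^4b^4$. The right side is $\lambda_4(\nu)$, which is at least $1/8$ by convexity and equals $1/8$ when $a=b$. Finally, $2a^4b^4\le1/8$, with equality only for $a=b$. The qubit therefore purifies exactly when the resource is not maximally entangled.

### 5.2 Terms

Lemma 2.3 says that $\Pi_Nf\to\Pi f$, but it does not tell an algorithm when to stop. Theorem 3.3 supplies the stopping rule. We use Tarski's decision procedure for the first-order theory of the reals [2].

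**Theorem 5.5.** Given a rational qMC or instrument, a term $f$, and a rational $\varepsilon>0$, one can compute a rational polynomial that differs from $f$ by at most $\varepsilon$ everywhere on $\mathcal D$.

*Proof.* A continuous semi-algebraic function with a rational description can be effectively approximated by polynomials: enumerate rational polynomials and check the error with Tarski's procedure. Applied to polynomials, the operations $+$, $\cdot$, $\max$ and $P$ produce such functions, and they propagate uniform errors in a computable way. Also, $\Pi$ does not increase uniform errors. By induction on terms, it suffices to find, for a polynomial $f$, an $N$ for which $\|\Pi_Nf-\Pi f\|_\infty$ is provably small.

By Lemma 2.3 we can compute a rational $K\ge1$ such that $\Pi f$ and all $\Pi_Nf$ are $K$-Lipschitz and bounded by $K$. Put $\eta=\varepsilon/K$.

*Step 1: certificates.* Let $y$ be a rational configuration and $c$ a rational number. Call $(y,c)$ a *certificate* if there are an integer $N$ and a real polynomial whose zero set $Y$ in $\mathcal D$ has these properties:

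- $Y$ is invariant;
- $Y$ contains a point at distance less than $\eta$ from $y$;
- $|\Pi_Nf-c|\le\varepsilon$ on $Y$.

Once $N$ and the degree are fixed, this is a first-order sentence in which the coefficients of the polynomial are quantified. So the certificates can be enumerated.

For a certificate, invariance of $Y$ and the identity $\Pi\Pi_N=\Pi$ give $|\Pi f-c|\le\varepsilon$ on $Y$. Hence $|\Pi f-c|\le3\varepsilon$ on the open ball of radius $\eta$ about $y$.

These balls cover $M$. To see this, let $z$ lie in a minimal set $Z$, and take $Y=V\cap\mathcal D$ from Theorem 3.3. By the Hilbert basis theorem and a sum of squares, $Y$ is the zero set of one polynomial. By Lemma 2.5(3), $\Pi f$ is constant on $Y$. Any rational $y$ close to $z$, with rational $c$ close to this constant and $N$ large, gives a certificate. Since $M$ is compact, finitely many of the balls already cover it.

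*Step 2: one initial configuration.* Let $x$ be rational. Search for finitely many certificates and an integer $n$ such that $x_n$ lies in their balls with probability at least $1-\eta$. Each candidate is checked by listing the words of length $n$. The search terminates because $\operatorname{dist}(x_n,M)\to0$ almost surely.

For each word $w$ whose endpoint is covered, let $c_w$ be the number attached to one ball covering it. Put $v(x)=\sum_w\mathbb P_x[w]\,c_w$, summed over these words. Since $\Pi f(x)=\mathbb E_x\Pi f(x_n)$,
$$|v(x)-\Pi f(x)|\le3\varepsilon+K\eta=4\varepsilon.$$

*Step 3: all initial configurations.* Compute $v$ on a finite rational $\eta$-net of $\mathcal D$. Search for $N$ such that $|\Pi_Nf-v|\le5\varepsilon$ on the net; such an $N$ exists by Lemma 2.3. The Lipschitz bounds then give $\|\Pi_Nf-\Pi f\|_\infty\le11\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

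In particular, the minimum and maximum of a term over all register states at a location can be approximated. Algebraic separation also gives an exact result.

**Corollary 5.6.** It is decidable whether the conditional states of a rational qMC or instrument have a unique stationary measure.

*Proof.* Hrushovski, Ouaknine, Pouly and Worrell [14] compute equations for the Zariski closure of any finitely generated semigroup of rational matrices. Apply this to the maps $A_e$ together with $2\,\mathrm{id}_E$, and let $\mathcal Z$ be the set of real points of the closure. It contains all real multiples of every $A_w$. Its elements preserve every algebraic cone preserved by the $A_e$.

By Theorem 3.1, uniqueness means that there is only one minimal set. We claim that this is equivalent to the first-order sentence
$$\exists z\in\mathcal D\ \ \forall y\in\mathcal D:\quad z\in\overline{\mathcal Zy},$$
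where the bar denotes Euclidean closure.

If $Z$ is the only minimal set, then $Z\subseteq O(y)\subseteq\overline{\mathcal Zy}$ for all $y$. Conversely, suppose that $z$ exists. Let $Z_1,Z_2$ be minimal sets, with cones $V_1,V_2$ from Theorem 3.3. Taking $y\in Z_i$ shows that $z\in V_i$. So $V_1\cap V_2\cap\mathcal D$ is invariant and contains a minimal set, which must equal both $Z_1$ and $Z_2$. ∎

### 5.3 Complexity

**Theorem 5.7.** Fix $k$. The following problem is decidable in deterministic polynomial time. The input is a rational qMC or instrument given by explicit matrices, a rational polynomial $q$ of degree at most $k$, and a set $\mathcal I$. The set $\mathcal I$ is either one rational configuration, all configurations at one location, or all of $\mathcal D$. The question is whether every $x\in\mathcal I$ satisfies $\mathbf{lim}[q]$.

*Proof.* We evaluate (4). All spaces involved have dimension at most $D^{4k}$.

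The span of $\{x^{\otimes k}:x\in\mathcal I\}$ is a line or a space of symmetric tensors, and has an explicit rational basis. We obtain $R$ by repeatedly applying the maps $A_e^{\otimes k}$ and retaining independent vectors, as in [25]. Only words of length at most $D^{2k}$ occur, so bit lengths remain polynomial. The dual procedure computes $N_0$.

The map $\Phi^\infty$ is the projection onto $\ker(\mathrm{id}-\Phi)$ along $\operatorname{im}(\mathrm{id}-\Phi)$. Thus rational linear algebra gives $\Phi^\infty$ and $\mathcal K_0$. The same closure procedure finds words $w_1,\dots,w_r$, with $r\le D^2$, such that the $A_{w_i}^*(I)$ span all $A_w^*(I)$. The $M_{w_i}$ then span all $M_w$.

On distinct sectors, the eigenvalues of $\sum_it^iM_{w_i}$ are distinct polynomials in $t$ of degree at most $D^2$. Some integer $1\le t\le D^4$ therefore separates all sectors. We find one by maximising the number of distinct eigenvalues. Each sector is now the eigenspace of a real algebraic number $\alpha$ of degree at most $D$ and polynomial description length.

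Treat the sectors one at a time. Linear algebra over $\mathbb Q(\alpha)$ gives $E_j$, $R_j$, the maps $B_{j,e}$, and the characteristic polynomials of the two matrices in (4), all in polynomial time. If the quotient is zero, (4) holds. Otherwise both matrices represent completely positive maps, so their spectral radii are their largest real eigenvalues.

Comparing these eigenvalues is a sentence with three real variables: one for $\alpha$ and one for a root of each polynomial. Sentences with a fixed number of variables are decidable in polynomial time [2]. ∎

The bound is polynomial in the dimension of the register, not in its number of qubits. The next proposition applies known undecidability theorems to show that several natural strengthenings are impossible.

**Proposition 5.8.** Consider rational qMCs with a rational initial configuration.

1. For rational linear $f$, no algorithm distinguishes the case that $f(x_n)\le1/3$ for all $n$ on every run from the case that, almost surely, $f(x_n)>2/3$ with positive frequency.
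2. For $d=4$, it is undecidable whether the chain has positive probability of terminating with an accumulated super-operator proportional to the identity.

*Proof.* (1) No algorithm distinguishes rational probabilistic automata that accept some word with probability greater than $2/3$ from those that accept every word with probability at most $1/3$ [20]. Store the automaton's distribution in a diagonal density operator. At each step choose uniformly between applying one of its letters and resetting to its initial distribution, and record the choice in the location. Let $f$ be the accepting mass. Almost surely, each block consisting of a reset followed by a fixed word occurs with positive frequency. This gives the reduction.

(2) Rotations about perpendicular axes through an angle whose cosine is rational and not in $\{0,\pm\frac12,\pm1\}$ generate a free group $\mathbb F_2$ [24]. This applies to the qubit super-operators of $(3I+4iX)/5$ and $(3I+4iZ)/5$, where $X,Z$ are Pauli matrices. Thus $\mathbb F_2\times\mathbb F_2$ embeds in the rational unitary super-operators on two qubits. It has a finitely generated subgroup with undecidable membership [21].

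Given $g$, let the chain first apply $g^{-1}$. It then repeatedly chooses uniformly among applying a generator of the subgroup, applying the inverse of one, and stopping forever. Each choice is recorded in the location. The required event has positive probability exactly when $g$ belongs to the subgroup. ∎

By (1), the probabilities of reaching a half-space and of visiting it infinitely often cannot be approximated. Almost-sure convergence to $\{f\le1/2\}$ is undecidable too, as is the equation $\mathbf L\max(0,f-\frac12)=0$ at a given configuration.

By (2), exact model checking is undecidable for the extension of QCTL suggested in [12]. That chain terminates almost surely, so "almost surely" in Theorem 5.7 cannot be replaced by "with positive probability".

## 6. Conclusion and future work

For finite rational quantum Markov chains, the long-run behaviour of conditional states can be verified although reachability cannot. Almost-sure polynomial limit assertions of fixed degree take polynomial time. Nested long-run averages can be approximated uniformly, and uniqueness of the stationary measure is decidable. None of these results requires irreducibility or perfect measurements.

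The main remaining question is the cost of Theorem 5.5. An explicit bound would require quantitative control of the approach to minimal sets and of equidistribution within them. It would also be useful to lower the tensor power in (4), since matrices of order $D^{4k}$ restrict a direct implementation to small registers.

## 7. Appendix

### 7.1 Proof of Theorem 3.1

(1) By Lemma 2.5, $\Pi f$ is constant on $Z$. Its value there is a positive unital linear functional of $f$, and so defines a probability measure $\mu_Z$. The value depends only on $f|_Z$, so $\mu_Z$ is carried by $Z$. It is stationary because $\Pi P=\Pi$.

Any stationary $\mu$ carried by $Z$ satisfies $\mu(f)=\mu(\Pi f)=\mu_Z(f)$, which gives uniqueness.

The support of a stationary measure is invariant. Indeed, if $z$ is in the support and $\operatorname{tr}A_ez>0$, then all configurations near $z$ move near $e\cdot z$ with probability bounded away from zero. By minimality, the support of $\mu_Z$ is $Z$.

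(2) Let $z_i\to z$, where $z_i$ belongs to a minimal set $Z_i$. Choose a minimal set $Z\subseteq O(z)$. Given $\eta>0$, choose $w$ with $\operatorname{tr}A_wz>0$ and $\delta_Z(w\cdot z)<\eta$. For large $i$, continuity gives $\delta_Z(w\cdot z_i)<\eta$.

By Lemma 2.5, $\delta_Z$ is constant on $Z_i$. So $\delta_Z(z_i)<\eta$, and hence $\delta_Z(z)\le\eta$. As $\eta$ is arbitrary, $z\in Z$.

(3) By (2), $M$ is invariant. The function $\Pi\delta_M$ vanishes on $M$. By Lemma 2.5 it attains its maximum on some minimal set, so it vanishes everywhere. Thus $\delta_M(x_n)$ is a nonnegative supermartingale whose expectations tend to zero. It follows that $\delta_M(x_n)\to0$ almost surely.

For each $f$, the sequence $\Pi f(x_n)$ is a bounded martingale. Using a countable dense set of functions, we see that almost surely it converges for all continuous $f$ at once.

Consider a run with both properties. Any two cluster points of $(x_n)$ lie in minimal sets $Z,Z'\subseteq O(x)$, and
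$$\mu_Z(f)=\lim_n\Pi f(x_n)=\mu_{Z'}(f)\qquad\text{for all }f.$$
Comparing supports gives $Z=Z'$. Hence $\operatorname{dist}(x_n,Z)\to0$.

For continuous $g$, the differences $g(x_{n+1})-Pg(x_n)$ are bounded martingale differences. The time averages of $g-Pg$ therefore tend to zero almost surely. Each $f-\Pi_Nf$ has the form $g-Pg$, and these functions converge uniformly to $f-\Pi f$. So the time averages of $f$ have the same limit as those of $\Pi f$, namely $\mu_Z(f)$. A countable dense set again handles all $f$ at once. The martingale property shows that the expectation is $\Pi f(x)$.

(4) If $\mu$ is stationary, then
$$\mu(f)=\mu(\Pi f)=\int\mathbb E_x\,\mu_Z(f)\,d\mu(x).\qquad ∎$$

### 7.2 Proof of Theorem 3.3

Let $W=\operatorname{span}Z$, which is preserved by every $A_e$. Let $\mathcal T$ be the closure in $\operatorname{End}(W)$ of
$$\{cA_w|_W:c\ge0,\ w\in\Gamma^*\}.$$
This is a closed semigroup. Its elements preserve $\operatorname{cone}Y$ for every invariant $Y\subseteq W$, and in particular preserve positivity on $W$.

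*Step 1: a non-vanishing property.* We claim that
$$T\in\mathcal T\setminus\{0\},\quad y\in W\setminus\{0\},\quad y\ge0\quad\Longrightarrow\quad TA_wy\ne0\ \text{ for some }w.\tag{5}$$

Let $\bar z$ be the barycentre of $\mu_Z$. Theorem 3.1(1), applied to linear functions, gives $\Phi^\infty z=\bar z$ for $z\in Z$. By linearity, $\Phi^\infty y=(\operatorname{tr}y)\bar z$ on $W$.

The function $z\mapsto\operatorname{tr}Tz$ is nonnegative on $Z$. It is not identically zero, because $Z$ spans $W$ and $T\ne0$. Since $\mu_Z$ has support $Z$, we get $\operatorname{tr}T\bar z>0$. Hence $T\Phi^\infty y\ne0$, which proves (5).

*Step 2: a compact group.* Choose a nonzero $T\in\mathcal T$ of least rank, and put $U=TW$. Choose $z\in Z$ with $u=Tz\ne0$. Then $u\in U\cap\operatorname{cone}Z$.

Let $\mathcal G$ be the closure in $\operatorname{End}(U)$ of $\{TT'|_U:T'\in\mathcal T\}$. It is a semigroup closed under nonnegative scalars, and it preserves $U\cap\operatorname{cone}Z$. By (5), it has a nonzero element.

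For $g\in\mathcal G$, the map $gT$ belongs to $\mathcal T$ and has the same rank as $g$. By the choice of $T$, every nonzero $g\in\mathcal G$ is therefore invertible. Put
$$G=\{g\in\mathcal G:|\det g|=1\}.$$
This set is bounded, since normalising an unbounded sequence in it would produce a nonzero singular element of $\mathcal G$. So $G$ is a nonempty compact subsemigroup of $\mathrm{GL}(U)$, and hence a compact group. Moreover,
$$\mathcal G=\mathbb R_{\ge0}\,G,\qquad Gu\subseteq\operatorname{cone}Z\setminus\{0\}.$$

*Step 3: the set $\mathbb R\,Gu$ is algebraic.* Using Haar measure, define the $G$-invariant linear functional $\tau(v)=\int_G\operatorname{tr}(gv)\,dg$. It satisfies $\tau(u)>0$. We claim that $v\in U$ belongs to $\mathbb R\,Gu$ exactly when
$$p(v)\,\tau(u)^{\deg p}=p(u)\,\tau(v)^{\deg p}\tag{6}$$
for every homogeneous $G$-invariant polynomial $p$.

Necessity is clear. Suppose that (6) holds. If $\tau(v)=0$, take for $p$ an invariant positive definite quadratic form; this gives $v=0$. Otherwise rescale $v$ so that $\tau(v)=\tau(u)$. Then all invariant polynomials agree at $u$ and $v$. They separate the orbits of a compact group, by Stone–Weierstrass and averaging, so $v\in Gu$.

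*Step 4: the separating cone.* Define
$$V=\{y\in W:TA_wy\in\mathbb R\,Gu\text{ for every word }w\}.$$
By Step 3 this is an algebraic cone, and by definition it is preserved by every $A_e$. It contains $u$, because $TA_w|_U\in\mathcal G$. Thus $V\cap\mathcal D$ is an invariant set that meets $Z$, and so it contains $Z$.

Finally, let $Z'\subseteq V$ be minimal and take $y\in Z'$. By (5), some $TA_wy$ is nonzero. It lies in $\operatorname{cone}Z'$, and in particular is positive. It also lies in $\mathbb R\,Gu$, so it is a positive multiple of a point of $Gu$ and belongs to $\operatorname{cone}Z$. Hence $Z'$ meets $Z$, and $Z'=Z$. ∎
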